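# Near-optimal schedules for EM-based iterations on a query-value model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the query-value model of multiple instance regression, a query direction selects one of the $n$ instances in a bag and a value direction converts that instance into the label. Levien derived a family of hard EM iterations for this model, indexed by a weight $\kappa\in[0,1]$, and analyzed one step from a random assignment. The dynamics of the iterations and the choice of a schedule for $\kappa$ were left open. We treat both questions for large bags of isotropic Gaussian instances in $\mathbb R^d$. We give an explicit data-driven schedule that recovers all active instances and the value vector exactly, at every fixed angle $\theta$ between query and value. It starts from a random assignment, reuses one sample of $dn^2(\ln n)^6$ bags, and takes $O(\ln\ln n)$ steps when $d$ is polynomial in $n$. In contrast, for $0<\theta<\pi/2$ and large $d$, every schedule with values in $\{0,1\}$ needs $n^{\tan^2(\theta/2)-o(1)}$ steps. The number of bags is nearly optimal as well. For polynomially large $d$, no first-order method built on these hard assignments finds either direction in $n^{o(1)}$ rounds from $dn^{2-\epsilon}$ bags.

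## 1. Introduction

Multiple instance learning concerns data in which a label belongs to a bag of feature vectors, although only one of them may be responsible for it [8, 21]. The query-value model of [17] is a minimal example with separate rules for selecting and for labeling. A bag $x_1,\dots,x_n\in\mathbb R^d$ receives the label

$$y=x_{J^*}\cdot v^*,\qquad J^*=\operatorname{argmax}_j\,x_j\cdot q^*. \tag{1.1}$$

This is attention pooling [14] at zero temperature. The task is to learn the query $q^*$, the value $v^*$ and the active indices $J^*$ from $m$ labeled bags.

The noiseless limit of EM for this model is not unique. It depends on a weight $\kappa$ that balances the selection score against the label residual, and the data do not depend on this weight [17]. One may therefore change $\kappa$ from step to step. The experiments in [17] compare constant, alternating and staged schedules, and find that their performance depends strongly on the angle $\theta$ between $q^*$ and $v^*$. The recovery guarantee there covers one step at $\theta=0$. That paper asks for the finite-time dynamics and for an optimal schedule, which was unknown even for isotropic Gaussian instances.

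We show that for $0<\theta<\pi/2$ the iteration meets a specific obstacle. The labels have a large mean, and the regression step explains this mean by making the value parallel to the query. Both estimates settle near the direction of $v^*$. The true query leaves a trace of size about $n^{-\tan^2(\theta/2)}$ in the value estimate, and steps with $\kappa\in\{0,1\}$ move at this speed.

An intermediate $\kappa$ removes the obstacle. In bags with unusually low labels it creates near-ties between instances, and the trace decides these ties. The next regression then enlarges the trace by a polynomial factor. After a few such steps the value estimate has turned through a macroscopic angle toward the true *query*, and a step with $\kappa=0$ transfers this direction to the query estimate. Two such turns reach $q^*$.

### 1.1. Organization and contributions

- Section 2 recalls the iteration and defines the schedule.
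- Section 3 states three results. The schedule achieves exact recovery at every angle in a doubly logarithmic number of steps (Theorem 3.1). At oblique angles, the schedules tested in [17] need at least exponentially more steps, with a sharp exponent for those built from extreme values of $\kappa$ (Theorem 3.2). The sample size $dn^2$ is necessary, up to a factor $n^{o(1)}$, for fast first-order methods that use hard assignments (Theorem 3.3).
- Section 4 describes the effect of a single step in each range of $\kappa$. All proofs are in Appendix B.

### 1.2. Related work

#### 1.2.1. Regression on Gaussian bags

The closest work is [17]. From it we take the model, the iteration, and the observation that a random assignment estimates $v^*/n$. Gupta and Saket [13] treat uniformly selected active instances. Levien and GrandPre [18] study phase transitions in a related extremal regression problem. Model (1.1) also appears as a form of single-location regression in Duranthon et al. [9], building on [19]. They characterize the risk of attention predictors, whereas we study the trajectory of EM as the bag size grows.

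#### 1.2.2. Convergence and scheduling of EM

Comparing sample and population updates uniformly follows Balakrishnan, Wainwright and Yu [1]. Superlinear local convergence of alternating minimization is known for mixed regression and phase retrieval [7, 11], and our final stage is of this kind. Monotonicity of hard EM goes back to [6]. Deterministic annealing [22] schedules the softness of the E-step, while here every E-step is hard. Adding a small loss term to an argmax also underlies direct loss minimization [20].

#### 1.2.3. Lower bounds for first-order methods

Theorem 3.3 uses the Gaussian conditioning technique of [2, 3], in the spirit of the lower bounds in [5]. Those works keep the ratio of samples to dimension fixed. Here the bag size diverges, and the bound comes from the use of one instance per bag in each round.

## 2. Scheduled assignment iterations

### 2.1. Notation

The instances $x_j^k$, for $j\le n$ and $k\le m$, are i.i.d. $\mathrm{Normal}(0,I_d)$ with $d\ge2$. The labels $y_k$ follow (1.1), and $\xi^*\in[n]^m$ is the true assignment. The schedule below is equivariant under multiplication of the labels by a nonzero constant. We may therefore assume

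$$\|q^*\|=\|v^*\|=1,\qquad v^*=uq^*+we,\qquad u=\cos\theta,\quad w=\sin\theta,\quad 0\le\theta\le\pi/2,$$

where $e\perp q^*$ is a unit vector. For a single bag write $x^*=x_{J^*}$ and $M=x^*\cdot q^*$. Put

$$L=\sqrt{2\ln n},\qquad \mu=\mathbb EM,\qquad s=\mathbb EM^2,\qquad \gamma_\phi=\tan^2(\phi/2).$$

Throughout, $n\to\infty$ with $\theta$ fixed, and $d,m$ may depend on $n$. Positive constants $c,C$ may depend on $\theta$ and on constants fixed in a statement. "With high probability" means with probability $1-o(1)$.

### 2.2. The iteration

A step with weight $\kappa$ maps $(q,v)$ to the assignment

$$\xi_k=\operatorname{argmax}_j\big[\kappa\,x_j^k\cdot q-(1-\kappa)(y_k-x_j^k\cdot v)^2\big], \tag{2.1}$$

with ties resolved by the smallest index. It then sets

$$q^+=\frac{\sum_kx^k_{\xi_k}}{\|\sum_kx^k_{\xi_k}\|},\qquad v^+=\operatorname{argmin}_{v'}\sum_k(y_k-x^k_{\xi_k}\cdot v')^2. \tag{2.2}$$

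This is the ${\rm EM}_\kappa$ iteration of [17]. We often specify $\kappa$ through $\beta=(1-\kappa)/\kappa$. The linearized EM-DD step [17, 23] instead selects $\operatorname{argmax}_jx_j^k\cdot v$.

The initial assignment $\xi^{(0)}$ is uniformly random, and (2.2) gives $(q^{(0)},v^{(0)})$. By exchangeability we may take $\xi^{(0)}=(1,\dots,1)$, which is (2.1) at $q=v=0$. All steps use the same bags. The fraction of bags with $\xi_k^{(t)}=\xi_k^*$ is denoted by $f^{(t)}$.

### 2.3. The schedule

The sample mean and variance of the labels give the estimates

$$\hat u=|\bar y|/\mu,\qquad \hat w=\big(\widehat{\rm Var}(y)-(s-\mu^2)\hat u^2\big)_+^{1/2},\qquad \hat\theta=\arctan(\hat w/\hat u).$$

For a current state $(q,v)$, let $\tau=\|v-(v\cdot q)q\|$. A **turn** has three parts.

- **(T1)** Record the current query as $q_{\rm ref}$, and take a step with $\kappa=1$.
- **(T2)** Call $\beta$ *short* if the step with this $\beta$ would leave the lines through $v^+$ and $q_{\rm ref}$ at an angle below $\hat\theta/2$. Set
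$$\beta_{\max}=\frac1{\hat w\,\max\{\hat w\ln L,\ 2L\tau\}}.$$
If $\beta_{\max}$ is short, take that step and repeat (T2). Otherwise bisect $[0,\beta_{\max}]$ a total of $\lceil30\ln L\rceil$ times, keeping the left endpoint short and the right endpoint not short. Then step with the right endpoint.
- **(T3)** Take a step with $\kappa=0$.

The full schedule has four stages.

1. Take one step with $\kappa=0$.
2. Make two turns.
3. Take one step with $\kappa=1$, and then $\lceil5\ln\ln n\rceil$ steps with $\beta=\hat w^{-2}$.
4. Use $\kappa=0$ from then on.

Stage 2 is omitted if $\hat\theta>\pi/2-1/L$. Stages 2 and 3 are omitted if $\hat\theta<1/L$. The schedule chooses only $\kappa$, and the updates (2.1)–(2.2) are unchanged.

## 3. Asymptotic results for large bags

### 3.1. Exact recovery at every angle

We use the sample size from the one-step analysis in [17]:

$$m\ge dn^2(\ln n)^6. \tag{3.1}$$

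**Theorem 3.1.** *Fix $\theta\in[0,\pi/2]$ and assume (3.1). With high probability, the schedule of Section 2.3 satisfies*

$$\xi^{(t)}=\xi^*,\qquad v^{(t)}=v^*,\qquad \|q^{(t)}-q^*\|\le 1/n$$

*for all $t\ge C(\ln\ln n+\ln m/\ln n)$. The bound also holds if the trial steps in (T2) are counted.*

### 3.2. Extreme, constant and staged schedules

Call a step *extreme* if it has $\kappa\in\{0,1\}$ or is a linearized EM-DD step. Sequences of extreme steps include ${\rm EM}_0$, EM-DD and the alternating schedule of [17].

**Theorem 3.2.** *Fix $0<\theta<\pi/2$ and $\epsilon>0$. Assume (3.1) and $d\to\infty$. The following hold with high probability.*

*(a) Every sequence of extreme steps, even one chosen with knowledge of the truth, has $f^{(t)}\le n^{-\gamma_\theta+\epsilon}$ for all $1\le t\le n^{\gamma_\theta-\epsilon}$.*

*(b) Linearized EM-DD has $f^{(t)}\ge n^{-\epsilon}$ for some $t\le n^{\gamma_\theta+\epsilon}$.*

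*(c) Fix $T_0\ge0$ and $\kappa_0>0$. Any $T_0$ extreme steps followed by a constant $\kappa\ge\kappa_0$ give $f^{(t)}\le C/\sqrt{\ln n}$ for all $t\le c\sqrt{\ln n}$.*

Thus $\tan^2(\theta/2)$ is the exact exponent of the time that extreme steps need to reach a match fraction $n^{-o(1)}$. Part (c) covers ${\rm EM}_{0.5}$ and the staged method. We do not claim that its bound is sharp.

### 3.3. The number of bags

A *hard first-order method* maintains a subspace $V_i\subset\mathbb R^d$, starting from $V_0=\{0\}$. In round $i$ it chooses $q,v,v'\in V_{i-1}$, a weight $\kappa$, and scalars $b,b'$. These may be any measurable functions of the labels and of earlier results. It forms the assignment (2.1), computes

$$g_i=\sum_k\big(b+b'y_k+x^k_{\xi_k}\cdot v'\big)\,x^k_{\xi_k}, \tag{3.2}$$

and sets $V_i=V_{i-1}+\operatorname{span}(g_i)$. This class contains every adaptive schedule when the regression in (2.2) is solved by conjugate gradients. It also allows line searches, momentum, rescaling and centering of the labels.

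**Theorem 3.3.** *Fix $\theta\in[0,\pi/2]$ and $\epsilon\in(0,1)$. Suppose that $n^\epsilon\le d\le n^{1/\epsilon}$ and $m\le dn^{2-\epsilon}$. For any hard first-order method with $T=n^{o(1)}$ rounds, with high probability every unit vector $\nu\in V_T$ satisfies*

$$|\nu\cdot q^*|\le n^{-\epsilon/3},\qquad |\nu\cdot v^*|\le n^{-\epsilon/3}.$$

Our schedule still recovers $\xi^*$, with $v^{(t)}$ converging geometrically to $v^*$, when each regression uses $O((\ln n)^{3/2})$ conjugate gradient iterations (see the end of Appendix B.3). For polynomially large $d$, the sample threshold of hard first-order methods with $n^{o(1)}$ rounds is therefore $dn^{2+o(1)}$, and the schedule attains it.

This threshold is a cost of hard assignment. The average $m^{-1}\sum_ky_k\sum_jx_j^k$ uses all instances, and it estimates $v^*$ with mean squared error $O(dn\ln n/m)$.

## 4. The effect of a single step

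Assumption (3.1) is in force in this section. We call a probability *negligible* if it is $O(n^{-k})$ for every $k$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 4.1. Preliminaries

The following facts about Gaussian order statistics are standard consequences of their densities and Mills' ratio; see [16].

**Lemma 4.1.** *We have $\mu=L-o(1)$, and $\mathbb P(M<L-1)$ is negligible. The variable $M-\mu$ is sub-Gaussian with a constant parameter, and each of its fixed $L^k$ norms is $O(1/L)$. Also*

$$\mathbb E[1-\Phi(M)]=\frac1{n+1},\qquad \mathbb E\frac{\varphi(M)}{\Phi(M)}=\frac\mu{n-1}.$$

*For $t\le1/L$, the expected number of non-maximal values within $t$ of $M$ is at most $CLt$. With probability at least $cLt$, the two largest values lie in $[\mu-\frac12,\mu+\frac12]$ and differ by at most $t$.*

For fixed $(q,v,\kappa)$, let $J$ be the index that (2.1) selects in a fresh bag. The *moments* of the step are $\mathbb Ex_J$, $\mathbb Eyx_J$, $\mathbb Ex_Jx_J^T$ and $\mathbb Ey^2$. The *population step* uses them in place of the sample averages in (2.2).

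**Lemma 4.2.** *Let $\eta=L^{-5/2}/n$. With high probability, for all $(q,v,\kappa)$ simultaneously, the sample moments are within $\eta$ of the moments in Euclidean or operator norm, and the match fraction is within $\eta$ of $\mathbb P(J=J^*)$. Moreover, for every set $S$ of bags and every unit vector $b$,*

$$\frac1m\sum_{k\in S}\max_j(x_j^k\cdot b)^2\le C\Big(\frac{L^2|S|}m+\frac1n\Big). \tag{4.1}$$

Far from the truth, the selected instance is rarely the active one. The *decoupled step* is the population step for a bag that is independent of its label, with the law of the label unchanged. To compare the two, put $\sigma=(\ln n)^2/n$ and define:

- $B_y$, the superlevel set of the score in (2.1) that has Gaussian measure $\sigma$;
- $H=\{x:x\cdot q^*\ge h_n\}$, the half-space of Gaussian measure $\sigma$, so that $h_n=L-o(1)$;
- $\tilde x$, an independent standard Gaussian vector conditioned on $H$.

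**Lemma 4.3.** *Suppose that the score is not constant, and let $\mathcal P=\mathbb P(x^*\in B_y)+\mathbb P(\tilde x\in B_y)$. Then $\mathbb P(J=J^*)$ and the differences between the population and decoupled moments are at most $n^{o(1)}(\mathcal P+1/n)$.*

If a step has $\|\mathbb Ex_J\|\ge1$, $\mathbb Ex_Jx_J^T\succeq cI$ and $\|v^+\|\le C$, then an error $\varepsilon=o(1)$ in its moments changes $(q^+,v^+)$ by $O(\varepsilon)$. These conditions hold for all steps in Sections 4.2 and 4.3.

### 4.2. Steps with extreme weights

Let $F(\rho)$ be the probability that two directions with cosine $\rho$ select the same instance. This function is familiar from the analysis of MAX $k$-CUT and of plurality [10, 15]. We rederive the estimates that we need.

**Lemma 4.4.** *Let $\rho=q\cdot q^*\in(-1,1)$, and let $P_q^\perp$ project onto $q^\perp$. The population step with $\kappa=1$ returns $q^+=q$ and*

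$$v^+=\big(u+O(L^{-2})\big)q+P_q^\perp\big[F(\rho)\,v^*+wF'(\rho)\,(q\cdot e)\,q^*\big]. \tag{4.2}$$

*Locally uniformly in $\phi\in(0,\pi/2)$, both $F(\cos\phi)$ and $F'(\cos\phi)$ equal $n^{-\gamma_\phi+o(1)}$, and $F/F'\to0$.*

The last term in (4.2) is the trace of the query described in the introduction.

Now let $\kappa=0$, $u>0$ and $v=\ell\nu$, with $\|\nu\|=1$ and $0<\ell\le1$. The decoupled step selects the projection $z=x_J\cdot\nu$ nearest to $y/\ell$. Since $y/L\to u$ and the projections divided by $L$ fill out $[-1,1]$, we have $z/L=\min\{1,u/\ell\}+o(1)$ in mean square. The decoupled step therefore returns

$$q^+=\nu,\qquad v^+=\ell^+\nu,\qquad \ell^+=\ell+\frac{\mathbb E[z(y-\ell z)]}{\mathbb Ez^2}=\max\{\ell,u\}+o(1). \tag{4.3}$$

### 4.3. Steps with intermediate weights

**Lemma 4.5.** *Fix $0<\theta<\pi/2$. Let $v=\alpha q+\tau p$ with $q,p$ orthonormal, and suppose that*

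$$|\alpha-u|\le\frac1{L\sqrt{\ln L}},\qquad 0\le\tau\le C,\qquad 0\le\beta\le\frac C{\ln L},\qquad \lambda:=2\beta L\tau\le C. \tag{4.4}$$

*The decoupled step rotates $(q,p)$ within its plane through an angle $o(1/L)$, to a frame $(q^+,p^+)$. It returns $v^+=\alpha^+q^++\tau^+p^+$ with $\alpha^+=u+O(1/(L\ln L))$. The following hold uniformly under (4.4).*

*(a) We have*

$$\tau^+=\frac{\lambda w^2(1+\lambda\tau)}{1+\lambda\tau+\lambda^2w^2}+o(1).$$

*(b) If $\beta\ge c/\ln L$ and $\tau\ge1/n$, then*

$$\tau^+\ge\frac{cL}{\ln L}\,\tau,\qquad \ln\frac1{\tau^+}\le\frac{u^2}{4w^2L^2}\ln^2\frac1\tau+C\ln^2L.$$

*(c) Changing $\beta$ by at most $L^{-20}$ changes the output by $O(L^{-7})$.*

The second inequality in (b) is the polynomial gain produced by bags with low labels.

### 4.4. Steps near the truth

Let $D=I+(L-1)q^*q^{*T}$, and measure errors by $\delta_q=\|q-q^*\|$ and $\delta_v=\|D(v-v^*)\|$.

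**Lemma 4.6.** *On the event of Lemma 4.2, the sample step satisfies the following. In (a) and (b), suppose that $\max\{\delta_q+\beta\delta_v^2,\,1/n\}\le\varepsilon\le CL^{-7/2}$.*

*(a) If $\beta=0$, then $\delta_q^+\le C\varepsilon$ and $\delta_v^+\le CL\varepsilon$.*

*(b) If $\theta>0$ and $c\le\beta\le C$, then $\delta_q^+\le C(\varepsilon^{3/2}+\eta)$ and $\delta_v^+\le C(L\varepsilon^{3/2}+\eta)$.*

*(c) Let $N=n$ if $\theta>0$, and $N=L$ if $\theta=0$. If $\kappa=0$ and $N\delta_v=o(L^{-2})$, then $\delta_v^+\le CL^2(N\delta_v+1/n)\,\delta_v$.*

## 5. Conclusion

The weight $\kappa$ is absent from the data, but it decides whether hard EM takes polynomially many steps in the bag size or doubly logarithmically many. Each range of $\kappa$ has its own role. The value $1$ records a trace of the query, intermediate values amplify it, and the value $0$ moves it into the query estimate. Within the class of Theorem 3.3, no schedule of subpolynomial length removes the need for about $dn^2$ bags.

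The results are asymptotic at a fixed angle, and the proofs require very large $n$. We have not tested the schedule at practical bag sizes. Theorem 3.3 covers iterative least-squares solvers, and we have not extended it to an exact solver. Label noise, non-Gaussian instances and the sharp running time for constant $\kappa\in(0,1)$ remain open.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $m,n,d$ | Number of bags, bag size, dimension |
| $u,w,\gamma_\phi$ | $\cos\theta$, $\sin\theta$, $\tan^2(\phi/2)$ |
| $L,\mu,s$ | $\sqrt{2\ln n}$; first two moments of the maximum $M$ |
| $\beta,\eta,\sigma$ | $(1-\kappa)/\kappa$; $L^{-5/2}/n$; $(\ln n)^2/n$ |
| $\alpha,\tau$ | Components of $v$ along and across $q$ |
| $Y$ | Centered label $y-u\mu$ |
| $\Pi$ | Orthogonal projection onto $\operatorname{span}(q^*,e)$ |
| $q_\phi$ | $\cos\phi\,q^*+\sin\phi\,e$, so that $q_0=q^*$ and $q_\theta=v^*$ |
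| $p_\phi$ | $\sin\phi\,q^*-\cos\phi\,e$, the tangent at $q_\phi$ pointing toward $q^*$ |

## Appendix B. Proofs

For a fixed unit vector $b$, the variable $\max_j|x_j\cdot b|$ is of order $L$ with Gaussian tails. An event of probability $\delta$ therefore contributes $O(L^2(\delta+n^{-10}))$ to the moments. We use this to discard small events. For scalar random variables, $\|\cdot\|_k$ is the $k$-th moment norm.

Outside a negligible event, each of $x=x^*$ and $x=\tilde x$ lies in $H$ and has density at most $n$ times the Gaussian density. Hence $\mathbb P(|x\cdot b|>2L)=O(n^{-3})$. Let $\nu$ be a unit vector with $\rho=\nu\cdot q^*\in[0,1-c]$. Bounding the measure of $H\cap\{x\cdot\nu\ge tL\}$ by its distance from the origin gives

$$\mathbb P(x\cdot\nu\ge tL)\le n^{-(t-\rho)^2/(1-\rho^2)+o(1)}\qquad(\rho\le t\le1). \tag{B.1}$$

The same bound holds for $\mathbb P(x\cdot\nu\le tL)$ when $-C\le t\le\rho$, because $x\cdot q^*\ge h_n$. Taking $x=x^*$ and $\nu=v^*$ gives tail bounds for $y$.

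### B.1. Concentration and decoupling

We use Warren's bound in the form given in [12]: $k$ polynomials of degree at most $r$ in $l\le k$ real variables have at most $(Crk/l)^l$ sign vectors, with zero counted as a sign.

**Proof of Lemma 4.2.** Take a $1/4$-net of the sphere with at most $9^d$ points. It suffices to control the averages of

$$x_J\cdot b,\qquad y\,x_J\cdot b,\qquad (x_J\cdot b)(x_J\cdot b'),\qquad y^2,\qquad 1\{J=J^*\}$$

for $b,b'$ in the net. Each is bounded by $Z=1+y^2+\max_j(x_j\cdot b)^2+\max_j(x_j\cdot b')^2$. Hölder's inequality gives $\mathbb E\exp(Z/12)\le2n$. The exponential moment bound for a maximum then yields, for any $B$,

$$\mathbb E\max_{b,b'}\sum_k(Z_k-B)_+\le12\big(d\ln81+2mn\exp(-B/12)\big). \tag{B.2}$$

Clip the functions at $\pm B$, where $B=12\ln(nm/d)$. By (B.2), this changes the expected maximal deviation by $O(d/m)$.

The assignment is determined by the signs of at most $mn^2$ cubic polynomials in $(q,v,\kappa)$. At most $(Cmn^2/d)^{2d+1}$ assignments therefore occur. Symmetrization and the maximal inequality for Rademacher sums bound the expected maximal deviation of the clipped functions by

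$$CB\sqrt{d\ln(nm/d)/m}\le CL^{-3}/n.$$

Markov's inequality proves the first claim.

With $B=36\ln n$, the maximum in (B.2) is at most $m/n$ with high probability. This proves (4.1) on the net. The square root of its left side is a seminorm in $b$, so the bound extends to the sphere. ∎

**Proof of Lemma 4.3.** Let $(x_j'')$ be an independent bag. Put $x_j'=x_j$ if neither $x_j$ nor $x_j''$ lies in $H$, and put $x_j'=x_j''$ otherwise. Condition on the indices and values of those $x_j$ that lie in $H$. The $x_j'$ are then i.i.d. standard Gaussian. The conditioning determines $y$ unless the bag misses $H$, which has negligible probability $(1-\sigma)^n$. Up to negligible errors, $(x'_j)$ is thus a bag independent of $y$, and it meets $B_y$.

Call $j$ bad if at least one of $x_j,x_j''$ lies in $H$ and at least one lies in $B_y$. If no index is bad, then $(x_j)$ and $(x_j')$ have the same instances in $B_y$. They then have the same winner, and it is not $x^*$.

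Given $x^*$ with $M\ge0$, each inactive instance has density at most twice the Gaussian density. A bad index therefore exists with probability at most

$$\mathbb P(x^*\in B_y)+3n\sigma\,\mathbb P(\tilde x\in B_y)+3n\sigma^2,$$

up to a negligible term. Both conclusions follow. ∎

### B.2. Single steps

**Proof of Lemma 4.4.** Let $h(b)=\max_jx_j\cdot b$, so that $\nabla h(b)$ is the instance selected along $b$. Write $\mathbb E[h(b)h(b')]=\|b\|\|b'\|K(\rho)$, where $\rho$ is the cosine between $b$ and $b'$. The Hermite expansion of the maximum shows that $K$ is a power series with nonnegative coefficients. Gaussian interpolation gives $K'=F$.

Differentiating in $b'$, at $q^*$ and in the direction $v^*$, gives

$$\mathbb E[y\,h(b)]=u\|b\|K(\rho)+F(\rho)\,b\cdot(v^*-uq^*).$$

Its gradient at $b=q$ is

$$\mathbb E[yx_J]=(uK+wF\,q\cdot e)\,q+P_q^\perp\big[Fv^*+wF'(q\cdot e)q^*\big].$$

Also $\mathbb Ex_J=\mu q$, $\mathbb Ex_Jx_J^T=I+(s-1)qq^T$ and $K=s+O(1)$. This proves (4.2).

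Let $Z,Z'$ be standard Gaussians with correlation $\rho\in(0,1)$. Then

$$n\,\mathbb P(Z,Z'\ge L)\,(2\Phi(L)-1)^{n-1}\le F(\rho)\le n\,\mathbb P(Z,Z'\ge L-1)+2\Phi(L-1)^n.$$

Both sides equal $n^{-(1-\rho)/(1+\rho)+o(1)}$. The function $\ln F$ is convex in $\ln\rho$, so

$$\frac{\rho F'(\rho)}{F(\rho)}\ge\log_2\frac{F(\rho)}{F(\rho/2)}\to\infty.$$

Convexity of $F$ gives $F'(\rho)\le F(\rho+t)/t$ for each small $t>0$. Monotonicity makes these estimates locally uniform. ∎

**Proof of Lemma 4.5.** Coordinates orthogonal to $q$ and $p$ do not affect the selection, so the decoupled output stays in their plane. Put

$$a_j=x_j\cdot q,\qquad \zeta_j=x_j\cdot p,\qquad r_j=y-\alpha a_j-\tau\zeta_j,\qquad \psi_j=a_j-\beta r_j^2.$$

Symbols without a subscript refer to the winner. Let $\chi=1+2\alpha\beta r$.

*Moment bounds.* Let $M'=\max_ja_j$, and let $R$ be the residual of the instance that attains it. By (4.4), $R$ is sub-Gaussian with a constant parameter. Comparing the winner with that instance gives

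$$|r|\le|R|,\qquad 0\le M'-a\le\beta R^2.$$

Hence $\|a-\mu\|_k=O(1/\ln L)$ for fixed $k$. The event $\mathcal G=\{|R|\le(\ln L)^{3/4}\}$ fails with probability smaller than any power of $1/L$. On $\mathcal G$ we have $\chi=1+o(1)$.

Given $y$, the density of $(a,\zeta)$ is $\varphi(a)\varphi(\zeta)$ times a bounded function of the score. The vector field $(2\beta\tau r,-\chi)$ is divergence-free and tangent to the level sets of the score. Integration by parts along this field gives, for every polynomial $g(a,\zeta,y)$,

$$\mathbb E[\chi(\zeta g-\partial_\zeta g)]=2\beta\tau\,\mathbb E[r(ag-\partial_ag)]. \tag{B.3}$$

Take $g=\zeta^3$, and discard $\mathcal G^c$ using the crude bound $\|\zeta\|_k=O(L)$. This gives

$$\tfrac12\|\zeta\|_4^4\le C\|\zeta\|_4^2+C\|\zeta\|_4^3+o(1),$$

so $\|\zeta\|_4=O(1)$.

*Part (a).* In every fixed moment norm, $r=Y-\tau\zeta+o(1)$ and $2\beta\tau a=\lambda+o(1)$. Also $\mathbb EY^2=w^2+o(1)$. The choices $g=1,Y,\zeta$ in (B.3) give

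$$\mathbb E\zeta=o(1),\qquad (1+\lambda\tau)\mathbb E\zeta Y=\lambda w^2+o(1),\qquad (1+\lambda\tau)\mathbb E\zeta^2=1+\lambda\mathbb E\zeta Y+o(1).$$

The query thus rotates by $o(1/L)$, and $\|\mathbb Ex_J\|=\mu+O(1/\ln L)$.

Write $v^+=\alpha'q+\tau'p$. The regressors $(a/\mu,\zeta)$ have Gram matrix $\operatorname{diag}(1,\mathbb E\zeta^2)+o(1)$, with $c\le\mathbb E\zeta^2\le C$. Regressing $y-ua=Y+o(1)$ on them gives

$$\alpha'=u+o(1/L),\qquad \tau'=\mathbb E\zeta Y/\mathbb E\zeta^2+o(1).$$

Part (a) follows, since

$$\tau^+=\frac{\tau'\,\mathbb Ea-\alpha'\,\mathbb E\zeta}{\|\mathbb Ex_J\|}. \tag{B.4}$$

The new residual $r'$ is orthogonal to $a$ and has $\|r'\|_2\le\|r\|_2$. Hence $\mathbb Er'=-\mathbb E[(a-\mu)r']/\mu=O(1/L)$. The estimate for $\alpha^+$ follows from $\alpha^+\|\mathbb Ex_J\|=u\mu-\mathbb Er'$.

*Part (b).* Put $r_j^0=y-\alpha a_j$ and $\psi_j^0=a_j-\beta(r_j^0)^2$, so that

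$$\psi_j=\psi_j^0+2\beta\tau r_j^0\zeta_j-\beta\tau^2\zeta_j^2.$$

Let $G=\mathbb E[r^0\zeta]$. Relabel the instances so that $\psi_1^0$ and $\psi_2^0$ are the two largest unperturbed scores. The $\zeta_j$ are independent of this ordering. Define the near-tie event

$$\mathcal T=\{\psi_1^0-\psi_2^0\le\beta\tau,\ |r_1^0|\ge1\}.$$

Given $y$ and the $a_j$ in $\mathcal T$, the variable $r_2^0\zeta_2-r_1^0\zeta_1$ is a centered Gaussian with variance at least one. Therefore

$$2\beta\tau G\ \ge\ \mathbb E[\psi_J-\psi_J^0]\ \ge\ \mathbb E[\psi_1-\psi_1^0]+\mathbb E(\psi_2-\psi_1)_+\ \ge\ c\beta\tau\,\mathbb P(\mathcal T)-2\beta\tau^2. \tag{B.5}$$

We bound $\mathbb P(\mathcal T)$ in two ways. Note that $\psi_j^0$ equals a constant minus $\beta\alpha^2(a_j-a_y)^2$, where

$$a_y=\frac y\alpha+\frac1{2\beta\alpha^2}.$$

First suppose that $Y\in[2,3]$. The event $\mathcal T$ then occurs whenever the two largest $a_j$ lie in $[\mu-\frac12,\mu+\frac12]$ and differ by at most $\beta\tau/2$. Lemma 4.1 gives $\mathbb P(\mathcal T)\ge c\lambda$.

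Second, let $\Lambda=\ln(1/\tau)\le L^2/2$, and suppose that

$$L-\frac{2\Lambda}{3L}-1\le a_y\le L-\frac{2\Lambda}{3L}.$$

Then $a_y^2\le L^2-\Lambda$, so $[a_y-\sqrt\tau,a_y]$ has Gaussian measure at least $c/n$. With constant probability it contains two of the $a_j$. In that case $\mathcal T$ occurs, because $\alpha<1$ and $r_1^0=-1/(2\beta\alpha)+O(\sqrt\tau)$. The condition on $a_y$ places $Y$ in an interval of length $\alpha$ within distance $2u\Lambda/(3L)+C\ln L$ of zero. Since $Y=u(M-\mu)+w\,x^*\cdot e$, we obtain

$$\mathbb P(\mathcal T)\ge\exp\Big(-\frac{u^2\Lambda^2}{4w^2L^2}-C\ln^2L\Big).$$

Since $\tau=o(\lambda)$, (B.5) gives $G\ge c\,\mathbb P(\mathcal T)\ge c\lambda$. It remains to show that $\tau^+\ge cG$.

Of the two signs of $\zeta_j$, the one with $r_j^0\zeta_j\ge0$ gives instance $j$ the higher score. Thus

$$\mathbb E[r_j^0\zeta_j1\{J=j\}\mid y,a_1,\dots,a_n]\ge0.$$

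It follows that $|\mathbb E[ar^0\zeta]|\le4LG+n^{-2}$. The choices $g=1$ and $g=a$ in (B.3) now give

$$|\mathbb E\zeta|\le C(\lambda+G)\le CG,\qquad |\mathbb Ea\zeta|\le CL(\lambda+G)\le CLG.$$

The normal equation for $\zeta$ reads $\tau'\mathbb E\zeta^2=G-(\alpha'-\alpha)\mathbb Ea\zeta$. Its right side is $(1+o(1))G$, so (B.4) gives $\tau^+\ge cG$.

*Part (c).* On $\mathcal G$, the winners for both values of $\beta$ have $|r|\le(\ln L)^{3/4}$. They can differ only if the winning margin is at most $L^{-19}$.

Fix everything except $a_j$. Restrict to $|a_j|\le4L$ and $|r_j|\le(\ln L)^{3/4}$. On and near this range, $\psi_j$ increases in $a_j$ with slope at least $1/2$. The values for which $j$ wins by at most $L^{-19}$ thus form an interval of length at most $2L^{-19}$. Instance $j$ also wins on the next interval of length $1/L$, where the Gaussian density is comparable.

Summing over $j$, the winners differ with probability $O(L^{-18})$. By Cauchy–Schwarz, the moments differ by $O(L^{-7})$. ∎

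**Proof of Lemma 4.6.** Let $\Delta=v-v^*$ and $\Gamma_j=(x^*-x_j)\cdot q^*$, and fix a unit test vector $b$. Let $E$ be the span of $e$ and the components of $q,\Delta,b$ orthogonal to $q^*$. Put

$$W_j=1+\|P_Ex^*\|+\|P_Ex_j\|,\qquad Z_j=(x^*-x_j)\cdot e.$$

These projections are Gaussian and independent of the gaps $\Gamma_j$. Conditioning on the Gaussian coordinates other than $Z_j$ shows that, for small $t$,

$$\mathbb E[W_j^4;\ |Z_j|\le tW_j]\le Ct. \tag{B.6}$$

We discard the event, of probability $O(n^{-10})$, that some $W_j$ or $|x_j\cdot q^*|$ exceeds $CL$. Then $|x^*\cdot\Delta|$ and $|x_j\cdot\Delta|$ are at most $CW_j\delta_v$. Note also that $y-x_j\cdot v^*=u\Gamma_j+wZ_j$.

In cases (a) and (b), an inactive instance $j$ can win only if

$$\Gamma_j/2+\beta(y-x_j\cdot v)^2\le C\varepsilon W_j^2=o(1/L).$$

In case (b), this also forces $|Z_j|\le C\sqrt\varepsilon\,W_j$. Let $\varpi=\mathbb E[W_J^2;J\ne J^*]$. By Lemma 4.1 and (B.6), $\varpi\le CL\varepsilon$ in case (a) and $\varpi\le CL\varepsilon^{3/2}$ in case (b).

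When $J\ne J^*$, each of $|(x_J-x^*)\cdot b|$, $|y-x_J\cdot v^*|$, $|D^{-1}x_J\cdot b|$ and $|D^{-1}x^*\cdot b|$ is $O(W_J)$. Up to the discarded event, it follows that

$$\mathbb Ex_J=\mu q^*+O(\varpi),\qquad D^{-1}\mathbb E[x_J(y-x_J\cdot v^*)]=O(\varpi),\qquad D^{-1}\mathbb E[x_Jx_J^T]D^{-1}=I+o(1).$$

Adding the sampling error $\eta$ proves (a) and (b).

In case (c), an inactive instance can win only if

$$|y-x_j\cdot v^*|\le|x^*\cdot\Delta|+|x_j\cdot\Delta|. \tag{B.7}$$

Use (B.6) if $\theta>0$, and Lemma 4.1 if $\theta=0$. The set $S$ of mismatched bags then has $|S|/m\le CN\delta_v+1/n$. By (4.1), the sample second moment matrix is within $o(1)$ of that of the true assignment. By (B.7), Cauchy–Schwarz and (4.1),

$$\Big\|\frac1m\sum_{k\in S}x^k_{\xi_k}(y_k-x^k_{\xi_k}\cdot v^*)\Big\|\le CL^2(N\delta_v+1/n)\,\|\Delta\|.$$

The normal equations give (c). ∎

### B.3. Proof of Theorem 3.1

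We work on the event of Lemma 4.2. Since that lemma is uniform in the parameters, it applies to data-dependent states and weights. By Chebyshev's inequality, we may also assume that $\hat w$ and $\hat\theta$ are within $O(n^{-1/4})$ of $w$ and $\theta$. Stages are then omitted only when $\theta\in\{0,\pi/2\}$.

**Initialization.** The bag mean $\bar x$ is independent of the centered instances, which determine $J^*$. Hence $\mathbb E[yx_1]=\mathbb E[y\bar x]=v^*/n$. The corresponding sample average has mean squared error at most $CL^2d/m$, and at most $Cd/m$ if $\theta=\pi/2$. With high probability,

$$\|nv^{(0)}-v^*\|\le L^{-9/2},\qquad\text{and}\qquad \|nv^{(0)}-v^*\|\le L^{-11/2}\ \text{ if }\theta=\pi/2. \tag{B.8}$$

If $\theta<\pi/2$, then $y/\|v^{(0)}\|$ exceeds all projections along $v^{(0)}$, except with probability $O(n^{-c})$. Stage 1 thus selects the maximal projection, and $q^{(1)}=q_\theta+O(L^{-4})$.

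**Stage 2.** Let $0<\theta<\pi/2$ and $\phi\in\{\theta,\theta/2\}$. We show that a turn started from $q=q_\phi+O(L^{-4})$ ends at $q=q_{\phi-\theta/2}+O(L^{-4})$ after $O(\ln L)$ steps.

By Lemma 4.4, (T1) produces $v=\alpha q+\tau p$ with

$$\alpha=u+O(L^{-2}),\qquad n^{-\gamma_\phi-o(1)}\le\tau\le n^{-c},\qquad p=p_\phi+O(L^{-4}).$$

The sampling error is harmless here because $\gamma_\phi<1$.

*Decoupling during (T2).* Put $A=(u\gamma_\phi/w)^2<1$. We claim that if (4.4) holds and $q=q_\phi+o(1)$, then

$$\mathcal P\le n^{-c},\qquad\text{and}\qquad \mathcal P\le n^{-A/4+o(1)}\ \text{ if }\tau\le L^{-1/2}. \tag{B.9}$$

Use the coordinates $(a,\zeta)$ from the proof of Lemma 4.5. The box $\{L-2\le a\le L-1,\ |\zeta|\le1\}$ has measure greater than $\sigma$, and on it $|r|\le|Y|+C$. Every point of $B_y$ thus has score at least $L-2-\beta(|Y|+C)^2$. A point of $B_y$ with $a<L-2$ consequently has $|r|\le|Y|+C$, and it satisfies both

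$$\alpha(L-a)\le2|Y|+\tau|\zeta|+C,\qquad L-2-a\le\beta(|Y|+C)^2. \tag{B.10}$$

Apply this to $x^*$ and $\tilde x$, for which we may assume $|\zeta|\le2L$. By (B.1), the event $a\ge(1-\gamma_\phi)L$ has probability at most $n^{-\gamma_\phi^2\cot^2\phi+o(1)}\le n^{-A+o(1)}$. Suppose that this event fails and the point lies in $B_y$.

- If $\tau\le L^{-1/2}$, the first inequality in (B.10) forces $|Y|\ge(u\gamma_\phi/2-o(1))L$. By (B.1), this has probability at most $n^{-A/4+o(1)}$.
- If $\tau\le u\gamma_\phi/4$, the same inequality forces $|Y|\ge cL$.
- If $\tau>u\gamma_\phi/4$, then $\beta\le C/L$, and the second inequality forces $|Y|\ge cL$.

This proves (B.9).

*Length of (T2).* Lemma 4.5 and (B.9) show by induction that (4.4) and $q=q_\phi+o(1)$ persist for $O(\ln L)$ steps. The bound on $\tau$ holds because all steps before the last are short.

If $2L\tau\ge\hat w\ln L$, then $\beta_{\max}$ gives $\lambda=1/\hat w$. Lemma 4.5(a) then yields $\tau^+\ge w/2-o(1)$. Since

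$$\frac w{2u}>\frac w{1+u}=\tan(\theta/2),$$

the weight $\beta_{\max}$ is not short, and the bisection begins.

Every earlier step therefore has $\beta=1/(\hat w^2\ln L)$ and $\tau\le L^{-1/2}$. By Lemma 4.5(b), $\tau$ increases and $\tau^+\ge n^{-A/8-o(1)}$. This exceeds the error in (B.9) by a power of $n$. The sample step thus has the same $\tau^+$ up to a factor $1+o(1)$, and it moves the oriented plane of $(q,p)$ by $O(n^{-c})$.

Since $u^2\gamma_\phi/w^2\le1/4$, the quantity $\Lambda=\ln(1/\tau)$ obeys $\Lambda^+\le\Lambda/2+C\ln^2L$. It falls to $O(\ln^2L)$ within $O(\ln L)$ steps. By the first inequality in Lemma 4.5(b), each further step lowers it by at least $\frac12\ln L$. The bisection therefore begins within $O(\ln L)$ steps.

*Accuracy of (T2).* By Lemma 4.5(a), $\beta=0$ is short. By Lemma 4.5(c) and (B.9), the final step gives a value at angle $\theta/2+O(L^{-7})$ from $q_{\rm ref}$. This value is within $O(L^{-4})$ of $\operatorname{span}(q^*,e)$. It lies on the side of $p_\phi$, because $\tau^+\ge-o(1)$. Hence $v=\ell\nu$ with

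$$\nu=q_{\phi-\theta/2}+O(L^{-4}),\qquad \ell=u/\cos(\theta/2)+o(1).$$

*The step (T3).* Since $u/\ell\to\cos(\theta/2)<1$, we have $|y|/\ell\le(1-c)L$ except with probability $O(n^{-c})$. The set $B_y$ is then a slab of width $O(n^{-c})$ around $x\cdot\nu=y/\ell$.

The event $x^*\in B_y$ requires $|x^*\cdot(v-v^*)|=O(n^{-c})$. This variable has bounded density, because $|e\cdot(v-v^*)|\ge w/3$. In the first turn, $\tilde x\cdot\nu$ also has bounded density. In the second turn, $\tilde x\cdot\nu\ge(1-o(1))L$ except with probability $O(n^{-3})$, so $\tilde x$ misses the slab.

Thus $\mathcal P=O(n^{-c})$, and (4.3) gives $q^+=\nu+O(n^{-c})$. After two turns, $\delta_q=O(L^{-4})$.

**The orthogonal case.** Let $\theta=\pi/2$. We show that Stage 1 already gives $\delta_q=O(L^{-7/2})$. Write $v^{(0)}=\ell\nu$, where $\ell\sim1/n$ and $\|\nu-e\|\le\delta:=2L^{-11/2}$. Put $z_j=x_j\cdot\nu$ and $\rho=\nu\cdot q^*$. Let $q'=q^*+O(\delta)$ be the unit vector along $q^*-\rho\nu$. If $J'$ is the best inactive index, then

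$$\mathbb Ex_J=\mathbb Ex_{J'}+\mathbb E[x^*-x_{J'};\,J=J^*]. \tag{B.11}$$

We may assume that $L-1\le M\le4L$ and that all $|z_j|\le4L$.

Given $x^*$, the inactive $z_j$ are i.i.d. with density

$$\varphi(z)\frac{\Phi(M_z)}{\Phi(M)}=\varphi(z)\,(1+O(\delta')),\qquad M_z=\frac{M-\rho z}{\sqrt{1-\rho^2}},\qquad \delta'=\delta L^2(1-\Phi(M)).$$

Couple each of them maximally with a standard Gaussian. Given its position, a point of either sample is uncoupled with probability $O(\delta')$. The two samples thus have the same winner except with probability $O(\delta'+n^{-10})$. The mean of the Gaussian winner is odd in $y$, and $y$ is symmetric. Lemma 4.1 now gives $\mathbb Ez_{J'}=O(\delta L^3/n)$.

The component of $x_{J'}$ orthogonal to $\nu$ has conditional mean $-q'\varphi(M_z)/\Phi(M_z)$ at $z=z_{J'}$. Its mean is therefore $-(1+o(1))(L/n)q'$.

Consider the second term of (B.11). If $|y|\le n^{-1/2}$, then $|z_{J^*}|\le1$. Outside a negligible event, the active instance can then win only if $|z_{J^*}-y/\ell|\le L^4/n$. This has probability $O(L^4/n^2)$.

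On the remaining bags, up to events of probability $O(n^{-3})$, the active instance wins exactly when $z_{J^*}$ is the largest or the smallest projection. Given all the $z_j$, the query scores are independent Gaussians with equal variances and means $O(\delta L)$. Each index is thus active with probability $(1+O(\delta L^2))/n$. The two cases cancel along $\nu$ up to $O(\delta L^3/n)$, and together they contribute at least $(2-o(1))L/n$ along $q'$. They contribute nothing in other directions.

Thus $\mathbb Ex_J$ has a component at least $(1-o(1))L/n$ along $q'$, and an orthogonal component $O(\delta L^3/n)$. It follows that $\delta_q=O(\delta L^2+n\eta/L)=O(L^{-7/2})$.

**Stages 3 and 4.** If $\theta>0$, then Stage 3 starts with $\delta_q=O(L^{-7/2})$. After its first step, Lemma 4.6(a) gives $\delta_q+\delta_v^2=O(L^{-7/2})$. By Lemma 4.6(b), each further step replaces $\varepsilon$ by at most $\max\{\varepsilon^{5/4},1/n\}$. The stage therefore ends with $\delta_v\le C\eta$.

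If $\theta=0$, then Stage 1 selects the maximum along $v^{(0)}$ except with negligible probability. Lemma 4.6(a) and (B.8) give $\delta_v=O(L^{-7/2})$.

In both cases, Stage 4 starts with $L^2N\delta_v=O(L^{-1/2})$. By Lemma 4.6(c), this quantity falls below $n^{-1/2}$ in $O(\ln\ln n)$ steps. Afterward, each step multiplies it by $O(n^{-1/2})$.

With high probability, all instances have norm at most $m$, and all inactive instances satisfy $|y_k-x_j^k\cdot v^*|\ge m^{-3}$. After $O(\ln m/\ln n)$ more steps we have $\|\Delta\|<m^{-4}/2$, so (B.7) fails for every inactive instance. The assignment is then $\xi^*$, the regression returns $v^*$, and the state no longer changes. Lemma 4.2 gives the bound on the query. ∎

*Iterative solvers.* Every regression above has condition number $O(\ln n)$. Started from the previous value, or from zero initially, conjugate gradients reach relative error $n^{-2}$ in $O((\ln n)^{3/2})$ iterations. This error is absorbed by (B.8), by $\eta$ in Stages 1–3, and by the term $L^2\delta_v/n$ in Stage 4.

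### B.4. Proof of Theorem 3.2

Write $\gamma=\gamma_\theta=(1-u)^2/w^2$. We work on the events of Lemma 4.2 and (B.8). The vector $q^{(0)}$ is uniform on the sphere, so we may also assume that $\|\Pi q^{(0)}\|=o(1)$.

**Part (a).** An extreme step selects using a single direction $\nu$, which is either $q$ or $v/\|v\|$. The direction $\nu_0$ used in the first step is $v^*+o(1)$ or $q^{(0)}$. Fix a small $\delta>0$. We claim that

$$\|\nu-\nu_0\|\le\delta^3,\quad 0<\ell:=\|v\|\le1-\delta\quad\Longrightarrow\quad\mathcal P\le n^{-\gamma+C\delta}, \tag{B.12}$$

where $C$ does not depend on $\delta$. Here $B_y=\{x\cdot\nu\in I_y\}$ for an interval $I_y$ of Gaussian measure $\sigma$.

Suppose first that $\nu_0=q^{(0)}$, and let $x$ be $x^*$ or $\tilde x$. Condition on $y$ and on $\Pi x$, which we may assume has norm $O(L)$. Then $x\cdot\nu$ is Gaussian with mean $O(\delta^3L)$ and variance $1-O(\delta^6)$. Comparing densities on $[-4L,4L]$ gives $\mathcal P\le n^{-1+C\delta}$.

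Suppose next that $\nu_0=v^*+o(1)$. The density of $\tilde x\cdot\nu$ relative to $\varphi$ is increasing. Hence, by (B.1),

$$\mathbb P(\tilde x\in B_y)\le\mathbb P(\tilde x\cdot\nu\ge h_n)\le n^{-\gamma+C\delta}.$$

For $z^*=x^*\cdot\nu$, we may assume at the same cost that $|z^*|<(1-\delta)L$ and $|z^*-y|\le4\delta^3L$. If $z^*\in I_y$, then $I_y$ has length at most one. The step must then have $\kappa=0$, and $|z^*-y/\ell|\le1$. Since $\ell\le1-\delta$, this forces $|z^*|\le\delta L$. The length of $I_y$ is therefore at most $n^{-1+\delta}$. The variable $z^*-y/\ell$ has density $O(1/\delta)$, which proves (B.12).

By Lemma 4.3, such a step has match fraction at most $n^{-\gamma+C\delta}$. Both new directions lie within $n^{-\gamma+C\delta}$ of $\nu$. By (4.2) and (4.3), the new norm is $u+o(1)$ or $\max\{\ell,u\}+o(1)$.

It remains to bound the growth of the norm when $\kappa=0$ and $\ell\ge1-2\delta$. Given $y=tL$ with $|t|\le1$, the nearest of $n$ independent projections has expected distance at most $n^{t^2-1+C\delta}$ from $y/\ell$. Divide the range of $y$ into unit intervals and apply (B.1). The exponents combine as

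$$1-t^2+\frac{(t-u)^2}{w^2}=\frac{(1-ut)^2}{w^2}\ge\gamma.$$

Also $\mathbb P(|y|>L)\le n^{-\gamma+o(1)}$. By (4.3), the norm grows by at most $n^{-\gamma+C\delta}$ per step.

The hypotheses of (B.12) therefore persist for at least $\delta^3n^{\gamma-C\delta}$ steps. Choosing $\delta$ small proves (a).

**Part (b).** Fix a small $\phi_0>0$. EM-DD starts from the direction $q_\theta+o(1)$. Near the arc $\{q_\phi:\phi_0\le\phi\le\theta\}$, the term containing $F'$ in (4.2) dominates both the other tangential term and $\eta$. Each step thus moves along the great circle to $q^*$, with relative error $o(1)$.

The total path length is bounded, so the trajectory stays within $o(1)$ of the arc. The step lengths lie between $n^{-\gamma-o(1)}$ and $n^{-c}$. The angle $\phi_0$ is therefore reached within $n^{\gamma+o(1)}$ steps. The next match fraction is at least $F(\cos\phi_0)-\eta$, which exceeds $n^{-\epsilon}$ if $\phi_0$ is small.

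**Part (c).** For the constant weight $\beta\le C$, define

$$Q(q,v,\xi)=\frac1m\sum_k\big[x^k_{\xi_k}\cdot q-\beta(y_k-x^k_{\xi_k}\cdot v)^2\big].$$

The updates (2.1) and (2.2) maximize $Q$ in $\xi$, in the unit vector $q$, and in $v$. If $\bar x_\xi$ denotes the mean of the selected instances, then $Q\le\|\bar x_\xi\|\le\mu+\eta$.

We first show that $Q(q^{(T_0)},v,\xi^{(T_0+1)})\ge\mu-C$ for some $v$.

If $T_0=0$, then $\|v^{(0)}\|\le2/n$. The selected projection on $q^{(0)}$ is thus within $O(L^2/n)$ of the maximum in root mean square, and $v=uq^{(0)}$ works.

If $T_0\ge1$, then the first step and every later argmax step give $\ell=u+O(L^{-2})$. By (4.3) and Cauchy–Schwarz, each step with $\kappa=0$ changes $\ell$ by $O(1/L)$. Thus $v^{(T_0)}=(u+O(1/L))q^{(T_0)}+O(n^{-c})$. Selecting the maximum along $q^{(T_0)}$ then gives $Q\ge\mu-C$, and the E-step does at least as well.

Each later query update increases $Q$ by $\frac12\|\bar x_\xi\|\,\|q^+-q\|^2$, and $\|\bar x_\xi\|\ge\mu-C$. Summing gives

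$$\sum_{t\ge T_0}\|q^{(t+1)}-q^{(t)}\|^2\le C/L.$$

Since $q^{(T_0)}\cdot q^*\le u+o(1)$, Cauchy–Schwarz gives $q^{(t)}\cdot q^*\le(1+u)/2$ for $t\le cL$.

For the rule $J$ that produced $\xi^{(t)}$, the nonnegative deficit $\max_jx_j\cdot q^{(t)}-x_J\cdot q^{(t)}$ has mean at most $C$. On $\{J=J^*\}$ it is at least $cL$, except with probability $O(n^{-c})$. Markov's inequality and Lemma 4.2 give $f^{(t)}\le C/L$. ∎

### B.5. Proof of Theorem 3.3

Stack all instances as the rows of $X\in\mathbb R^{mn\times d}$. Then $g_i=X^Ta_i$, where $a_i\in\mathbb R^{mn}$ has at most one nonzero entry per bag. Let $U_i=\operatorname{span}(a_1,\dots,a_i)$, so that $V_i=X^TU_i$. We omit rounds that do not enlarge $U_i$. Let $\tilde a_i$ be the Gram–Schmidt basis of the spaces $U_i$, and let $\omega_i$ be that of the spaces $(I-\Pi)V_i$.

**Reduction to dimension $T+2$.** The Gaussian matrix $G=X(I-\Pi)$ is independent of $X\Pi$ and of the labels. Given $X\Pi$, the method can be run by revealing $G^T\tilde a_1,\,G\omega_1,\,G^T\tilde a_2,\dots$ in this order. At each stage, the block of $G$ orthogonal to all earlier left and right vectors is still standard Gaussian [2, 3]. This has two consequences.

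First, with high probability every new direction $z_i=P_{V_{i-1}}^\perp X^T\tilde a_i$ satisfies $\|z_i\|\ge\sqrt d/2$.

Second, replace the component of $G\omega_i$ in $U_i$ by a fresh Gaussian. This produces i.i.d. vectors $h_i\sim\mathrm{Normal}(0,I_{mn})$ that are independent of $X\Pi$. Put $\tilde X=X\Pi+\sum_ih_i\omega_i^T$, padding with independent columns if there are fewer than $T$. In the basis $(q^*,e,\omega_1,\dots,\omega_T)$, this is a sample of $m$ Gaussian bags in dimension $T+2$ with the original labels. Moreover,

$$\tilde X\Pi=X\Pi,\qquad (X-\tilde X)V_i\subset U_i. \tag{B.13}$$

**Uniform concentration.** By (B.13), each of $Xq$, $Xv$ and $Xv'$ in round $i$ is the corresponding product with $\tilde X$ plus a linear combination of $a_1,\dots,a_{i-1}$. Treat the coefficients of these combinations, the Gram–Schmidt coefficients and the choices of the method as $O(T^2)$ free real parameters.

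By induction, the entries of $\tilde a_i$ in a bag are computed from its label and from the projections of its rows in $\tilde X$ onto $V_{i-1}$. The rule is the same for all bags. In each round it branches on the signs of polynomials of degree $O(T)$ in the parameters.

Consider all sets of instances $S=\{\pm\tilde a_i>t\}$, with $t>0$, that such rules define. Each has at most $T$ instances per bag. Consider the events that $S$ meets a bag, or that a coordinate of the sum of that bag's rows in $S$ is above or below a given threshold. By Warren's bound, applied round by round, these events have at most $\exp(O(T^3\ln n))$ traces on any $2m$ bags.

We use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. If a class has at most $\exp(K)$ traces on $2m$ points and $K\to\infty$, then with high probability every event $E$ in the class has an empirical count $\#E$ satisfying

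$$|\#E-m\,\mathbb P(E)|\le C\big(\sqrt{K\,\#E}+K\big).$$

Here $K=n^{o(1)}$. All coordinates are at most $\ln n$ in absolute value, outside a negligible event. Integrating over thresholds gives, for every nonempty such $S$,

$$\big\|\tilde X^T1_S-\mathbb E\,\tilde X^T1_S\big\|\le n^{o(1)}\sqrt{|S|},\qquad \mathbb E|S|\le n^{o(1)}|S|. \tag{B.14}$$

The expectations are taken with the parameters held fixed.

**The mean.** Suppose that the rule uses only the label and the projections onto a subspace $V$ with $\|\Pi P_V\|\le n^{-\epsilon/3}$. In one bag of $\tilde X$, with rows $x_j$, condition on all $P_Vx_j$ and on the value of $\Pi x^*$. This determines $S$ within the bag. Outside a negligible event,

$$\|P_Vx_j\|\le n^{o(1)},\qquad \|\Pi x^*\|\le\ln n,\qquad M\ge L-1.$$

Given $P_Vx_j$ alone, the density of $\Pi x_j$ on the disc of radius $\ln n$ is $1+o(1)$ times the standard one. By Bayes' rule, each index is thus active with conditional probability at most $2/n$.

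If $j$ is active, the conditional mean of $P_V^\perp x_j$ has norm $O(\ln n)$. If $j$ is inactive, then $P_V^\perp x_j$ is a standard Gaussian conditioned to avoid a half-space at distance $M+o(1)$ from the origin. Its mean then has norm at most $n^{-1+o(1)}$. Therefore

$$\|P_V^\perp\mathbb E\,\tilde X^T1_S\|\le n^{-1+o(1)}\,\mathbb E|S|+o(1).$$

Combining this with (B.14) and $|S|\le Tm$ gives

$$\|P_V^\perp\tilde X^T1_S\|\le n^{o(1)}\big(1+\sqrt m/n\big)\sqrt{|S|}. \tag{B.15}$$

**Induction.** Suppose that $\|\Pi P_{V_{i-1}}\|\le n^{-\epsilon/3}$. Write

$$\tilde a_i=\int_0^1\big(1_{\{\tilde a_i>t\}}-1_{\{-\tilde a_i>t\}}\big)\,dt.$$

Each level set has at most $\min\{mn,t^{-2}\}$ elements. Thus (B.15) gives

$$\|P_{V_{i-1}}^\perp\tilde X^T\tilde a_i\|\le n^{o(1)}(1+\sqrt m/n).$$

Let $b$ be a unit vector in $\operatorname{span}(q^*,e)$. By (B.13) and $\tilde a_i\perp U_{i-1}$,

$$b\cdot z_i=\tilde a_i^TXP_{V_{i-1}}^\perp b=\tilde a_i^T\tilde XP_{V_{i-1}}^\perp b.$$

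Consequently,

$$\frac{\|\Pi z_i\|}{\|z_i\|}\le n^{o(1)}\Big(\frac1{\sqrt d}+\sqrt{\frac m{n^2d}}\Big)\le n^{-\epsilon/2+o(1)}.$$

The vectors $z_1,\dots,z_i$ form an orthogonal basis of $V_i$. Hence $\|\Pi P_{V_i}\|\le\sqrt T\,n^{-\epsilon/2+o(1)}\le n^{-\epsilon/3}$, which completes the induction. ∎
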